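# Convergence barriers and optimal projections for the Koopman-Hill method for linear time-periodic dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

The Koopman-Hill method approximates the fundamental matrix of a linear time-periodic system using the exponential of a Hill matrix with $M=2N+1$ block rows. Bayer and Leine showed that a subharmonic variant with two exponentials doubles the decay rate of their error bound. We study how much more can be gained by changing the projection or the lift. We consider linear combinations of blocks of exponentials of $M\times M$ block matrices that depend affinely, with scalar weights, on the Fourier coefficients. Errors are measured in the worst case over all state dimensions, for coefficients decaying like $\mathrm e^{-b|p|}$.

First, no such scheme has order greater than $M$ in the small parameter $\mathrm e^{-b}$, however many exponentials it uses. Second, with polynomially many exponentials, the error is at least $\mathrm e^{-(b+o(1))M}$ in two settings. One consists of lifts built from arbitrary harmonics and subharmonics, at any fixed time. The other consists of arbitrary lifts, when the mean system matrix may be stiff and the time grows faster than $\ln M$. An example shows that these restrictions cannot all be removed. The subharmonic variant attains both barriers, the second for times $o(M)$. So does a new formula that reads two anti-diagonals of a single exponential. Finally, for fixed rank $r$ and fixed time, the best projection of one Hill matrix has error $\exp(-(\frac{2r}{r+1}b+o(1))N)$.

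## 1. Introduction

The Koopman-Hill projection method of Bayer and Leine [1] received its first explicit error bounds in [2]. One finding of that work is that subharmonic frequencies double the decay rate of the bound, without enlarging the matrices that must be exponentiated. It is natural to ask whether this gain can be repeated, using finer subharmonics, better projections or another dictionary of observables. The present work proves barriers to any further gain, and shows that the doubling itself does not require subharmonics.

The systems under consideration are
$$
\dot{\mathbf y}=\mathbf J(t)\mathbf y,\qquad \mathbf J(t)=\sum_{p\in\mathbb Z}\mathbf J_p\,\mathrm e^{\mathrm ip\omega t}\in\mathbb R^{n\times n},\qquad T=2\pi/\omega. \tag{1}
$$
They describe parametrically excited structures and perturbations of periodic orbits. Their stability is decided by the fundamental matrix $\boldsymbol\Phi(t)$, normalized by $\boldsymbol\Phi(0)=\mathbf I$, at $t=T$. The Koopman-Hill method obtains $\boldsymbol\Phi(t)$ from the exponential of the Hill matrix truncated to the harmonics $-N,\dots,N$. If $\|\mathbf J_p\|\le a\mathrm e^{-b|p|}$ with $b>\ln2$, the direct and subharmonic projections have errors at most
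$$
(2\mathrm e^{-b})^{N}(\mathrm e^{4at}-1)\qquad\text{and}\qquad(2\mathrm e^{-b})^{2N}(\mathrm e^{4at}-1), \tag{2}
$$
respectively [2]. The method has also been adapted to real-valued harmonic balance [3] and to differential-algebraic equations [4].

In quantum mechanics, the same lift goes back to Shirley [5]. Mizuta and Fujii [6] bounded its truncation error for Schrödinger equations, including those with exponentially decaying Fourier coefficients. Clock constructions [7, 8] give time-invariant lifts based on time samples. These works bound the errors of particular lifts from above, and the optimality results of [6] concern quantum query counts. We know of no earlier lower bound that covers a general class of lifts or projections for (1).

For the ordinary Hill matrix, one obstruction is evident: it does not contain $\mathbf J_{2N+1}$. This argument says little about other lifts. The $M=2k$ harmonics $0,1,\dots,k-1,k,2k,\dots,k^2$ have all differences up to $k^2$, so their Hill matrix contains every $\mathbf J_p$ with $|p|\le M^2/4$. The available Fourier data therefore leave room for errors as small as $\mathrm e^{-cM^2}$.

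The barriers below have an algebraic cause. On a chain of coupled modes, the response of a lift with $M$ blocks is a contour integral of a rational function. Its denominator is symmetric in the modal eigenvalues, and its numerator has degree less than $M$ in each of them. Antisymmetrization confines these responses to a small space, while the true responses remain linearly independent.

Several ingredients are borrowed. Antisymmetrization is the classical source of polynomial identities for matrices [9]. Bounding size by the rank of a coefficient matrix follows Nisan [10]. The count of frequency patterns in Section 5.3 is the elementary bound for universal sets used by Alon, Bukh and Sudakov [11]. Block triangular exponentials as generators of iterated integrals appear in [12]. Our upper bounds use a standard expansion around $\mathbf J_0$, as in [6], and their new element is the choice of projection.

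Section 2 defines the admissible schemes. Section 3 states the barriers, and Section 4 constructs projections that attain them. The lower bounds are proved in Section 5. Section 6 contains two examples, and Section 7 lists what remains open.

## 2. Theoretical background and notation

Throughout, $\|\cdot\|$ is the spectral norm and $a,b,\omega,t>0$. Unless stated otherwise, $a$, $b$ and $\omega$ are fixed, and constants may depend on them.

### 2.1. Classes of systems

The class $\mathcal A=\mathcal A(a,b)$ consists of all real systems (1), of any dimension, with
$$
\|\mathbf J_p\|\le a\mathrm e^{-b|p|} \tag{3}
$$
for all $p$. This is the assumption of [2], taken in the spectral norm.

The *stiff class* $\mathcal S=\mathcal S(a,b)\supset\mathcal A$ requires (3) only for $p\ne0$, together with $\mathbf J_0+\mathbf J_0^{\mathrm T}\preceq2a\mathbf I$. Thus $\|\mathrm e^{\mathbf J_0\tau}\|\le\mathrm e^{a\tau}$ for $\tau\ge0$, but $\mathbf J_0$ may have arbitrarily high eigenfrequencies, as in structural models written in energy coordinates.

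### 2.2. Koopman lifts and projection schemes

Take scalar functions $\psi_1(t),\dots,\psi_M(t)$ and the observables $\psi_j(t)\mathbf y$. Their derivatives along (1) are $\dot\psi_j\mathbf y+\sum_p\psi_j\mathrm e^{\mathrm ip\omega t}\mathbf J_p\mathbf y$. Any linear projection of the scalar factors onto the span of the $\psi_j$ produces a matrix of the following form.

**Definition 1 (Lifts and schemes).** A *lift of size $M$* is a map
$$
\mathbf J\mapsto\mathbf X=\mathbf A\otimes\mathbf I+\sum_{p\in\mathbb Z}\mathbf B_p\otimes\mathbf J_p,
$$
where $\mathbf A,\mathbf B_p\in\mathbb C^{M\times M}$ and $\sum_p\|\mathbf B_p\|\mathrm e^{-b|p|}<\infty$. A *scheme of size $M$ with $q$ lifts* $\mathbf X_1,\dots,\mathbf X_q$ is an approximation
$$
\hat{\boldsymbol\Phi}(t)=\sum_{\nu=1}^q\sum_{j,k}\Gamma^{(\nu)}_{jk}\,[\mathrm e^{\mathbf X_\nu t}]_{jk}, \tag{4}
$$
where $[\cdot]_{jk}$ denotes an $n\times n$ block and the weights are complex numbers. Its error on a class $\mathcal C$ is
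$$
E(\mathcal C)=\sup_{\mathbf J\in\mathcal C}\|\boldsymbol\Phi(t)-\hat{\boldsymbol\Phi}(t)\|.
$$

The matrices and weights may be arbitrarily large and may depend on $t,\omega,a,b$. They may not depend on the individual system. Smaller lifts are included by padding with zeros. Products of exponentials and dictionaries adapted to the individual system are outside this definition.

**Definition 2 (Harmonic lifts).** A lift is *harmonic* if its indices carry real labels $f_1,\dots,f_M$ such that $A_{jk}=0$ unless $f_j=f_k$, and $(\mathbf B_p)_{jk}=0$ unless $f_j-f_k=p$.

This covers Hill matrices on arbitrary sets of harmonics and subharmonics, including gaps, repetitions and weighted entries.

**Definition 3 (Order).** A scheme has *order $L$* if, for every real trigonometric polynomial $\mathbf J$, its error on the system with coefficients $x^{|p|}\mathbf J_p$ is $O(x^L)$ as $x\downarrow0$.

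The scheme is held fixed in this limit, and $x$ plays the role of $\mathrm e^{-b}$ in (2).

The Hill matrix is the harmonic lift of size $M=2N+1$ with blocks $\mathbf H_{jk}=\mathbf J_{j-k}-\mathrm ij\omega\delta_{jk}\mathbf I$ for $|j|,|k|\le N$. We write its projections as
$$
\boldsymbol\Phi_{\boldsymbol\Gamma}(t)=\sum_{j,k}\Gamma_{jk}\mathbf U_{jk},\qquad\mathbf U_{jk}=\mathrm e^{\mathrm ij\omega t}[\mathrm e^{\mathbf Ht}]_{jk}. \tag{5}
$$
The *rank* of the projection is the rank of $\boldsymbol\Gamma$. A projection of rank $r$ needs only the action of $\mathrm e^{\mathbf Ht}$ on $r$ block vectors.

The direct projection $\sum_k\mathbf U_{0k}$ has rank one. The subharmonic projection is $\sum_{j,k}\mathbf U_{jk}$ minus the corresponding sum for the Hill matrix with indices $-N+\frac12,\dots,N-\frac12$. It is a scheme with two harmonic lifts.

### 2.3. Words and series expressions

A *word* is a possibly empty tuple $\mathbf p=(p_1,\dots,p_m)$ of nonzero integers. Put $|\mathbf p|=\sum_l|p_l|$, $s_0=0$ and $s_l=p_1+\dots+p_l$. Let
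$$
\Delta_m=\{(\tau_0,\dots,\tau_m):\tau_l\ge0,\ \tau_0+\dots+\tau_m=t\}.
$$
Its measure $\mathrm d\tau=\mathrm d\tau_1\cdots\mathrm d\tau_m$ is invariant under permutations of the coordinates and has total mass $t^m/m!$. Define
$$
\mathbf Y_{\mathbf p}=\mathrm e^{\mathrm i\omega s_mt}\int_{\Delta_m}\mathrm e^{-\mathrm i\omega\sum_ls_l\tau_l}\;\mathrm e^{\mathbf J_0\tau_m}\mathbf J_{p_m}\cdots\mathrm e^{\mathbf J_0\tau_1}\mathbf J_{p_1}\mathrm e^{\mathbf J_0\tau_0}\,\mathrm d\tau .
$$
On $\mathcal S$,
$$
\|\mathbf Y_{\mathbf p}\|\le\mathrm e^{at}\,\frac{(at)^m}{m!}\,\mathrm e^{-b|\mathbf p|}, \tag{6}
$$
so sums over all words converge absolutely. The following lemma is a blockwise form of the series in [2], with the powers of $\mathbf J_0$ summed.

**Lemma 1 (Series expressions).** *For systems in $\mathcal S$,*
$$
\boldsymbol\Phi(t)=\sum_{\mathbf p}\mathbf Y_{\mathbf p},\qquad\boldsymbol\Phi_{\boldsymbol\Gamma}(t)=\sum_{\mathbf p}g(\mathbf p)\mathbf Y_{\mathbf p},\qquad g(\mathbf p)=\sum_{k:\ |k+s_l|\le N\text{ for }0\le l\le m}\Gamma_{k+s_m,k}. \tag{7}
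$$

*Proof.* Iterate variation of constants around $\mathbf J_0$. The factor $\mathbf J_{p_l}$ acts at time $\theta_l=\tau_0+\dots+\tau_{l-1}$, and $\sum_lp_l\theta_l=s_mt-\sum_ls_l\tau_l$. This gives the first series.

Expand $\mathrm e^{\mathbf Ht}$ in the same way around the block diagonal of $\mathbf H$. Its $(j,k)$ block is a sum over the paths $k+s_0,\dots,k+s_m=j$ in $[-N,N]$. Each path has the phase $\exp(-\mathrm i\omega\sum_l(k+s_l)\tau_l)$ and therefore contributes $\mathrm e^{-\mathrm ij\omega t}\mathbf Y_{\mathbf p}$. ∎

The same proof applies to half-integer indices. For a word with range $R=\max_ls_l-\min_ls_l$, the subharmonic weight is therefore
$$
g(\mathbf p)=(2N+1-R)_+-(2N-R)_+=\begin{cases}1,&R\le2N,\\0,&R>2N,\end{cases} \tag{8}
$$
in agreement with [2].

## 3. Main result: Convergence barriers

Since $R\le|\mathbf p|$, Equation (8) shows that the subharmonic projection has order $2N+1$, which equals its size. This is the largest possible order.

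**Theorem 2 (Order barrier).** *Fix $t>0$. No scheme of size $M$ has order greater than $M$, regardless of its number of lifts. This remains true if only systems of dimension $2M+2$ with harmonics $0,\pm1$ are tested.*

The order describes rapidly decaying coefficients at fixed size. The next two theorems fix $b$ and let the size grow.

**Theorem 3 (Rate barrier for harmonic lifts).** *Fix $t>0$ and $d\ge0$. There is a constant $C$ such that, for all large $M$, every scheme of size $M$ with at most $M^d$ lifts, all harmonic, satisfies*
$$
E(\mathcal A)\ge\exp\big(-bM-C\sqrt M\ln M\big).
$$

Thus finer subharmonics and sparse frequency sets cannot improve the exponential rate. On the stiff class, no assumption on the structure of the lifts is needed.

**Theorem 4 (Rate barrier for arbitrary lifts).** *Fix $d\ge0$, and consider arbitrary schemes of size $M$ with at most $M^d$ lifts.*

*(i) If the times $t=t_M$ satisfy $t_M/\ln M\to\infty$, then*
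$$
E(\mathcal S)\ge\mathrm e^{-(b+o(1))M},
$$
*uniformly over the schemes.*

*(ii) For each fixed $t>0$, there is a constant $C$ such that $E(\mathcal S)\ge\mathrm e^{-CM\ln M}$ for all large $M$. An error of this size occurs on a system with $\|\mathbf J_0\|\le CM\ln M$.*

Theorems 2–4 are proved in Section 5. Theorem 6 below gives the matching upper bound $\mathrm e^{-(b-o(1))M}$ on $\mathcal S$ whenever $t=o(M)$. Hence the rate $b$ is exact in Theorem 3, and it is exact in Theorem 4(i) for such times.

**Corollary 5 (Limits on error bounds).** *Consider schemes of size $M$ with at most $M^d$ lifts, where $d$ is fixed.*

*(i) Suppose that $E(\mathcal S)\le K\mathrm e^{\kappa t}\mathrm e^{-\beta M}$ for all $t>0$ and infinitely many $M$, with constants $K,\kappa,\beta$. Then $\beta\le b$.*

*(ii) Fix $t,\kappa>0$. If a scheme satisfies $E(\mathcal A(a,b))\le\varepsilon\mathrm e^{\kappa at}$ for every $a>0$, as in (2), and $M$ is large, then $\varepsilon\ge\mathrm e^{-CM\ln M}$. Here $C$ depends only on $b,\omega,t,\kappa,d$.*

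*Proof.* For (i), apply Theorem 4(i) with $t_M=\sqrt M$. For (ii), take the system from Theorem 4(ii) with $a=1$. It belongs to $\mathcal A(a',b)$ for some $a'=O(M\ln M)$. Apply the assumed bound with $a'$. ∎

## 4. Optimal convergence rates using anti-diagonal projection

In the direct projection, every path ends at the central harmonic. More paths fit into $[-N,N]$ if their two endpoints are placed symmetrically about the center. This suggests the *anti-diagonal projection*
$$
\boldsymbol\Phi_{\rm anti}(t)=\sum_{j=-N}^N\mathbf U_{j,-j}+\sum_{j=-N}^{N-1}\mathbf U_{j,-j-1}. \tag{9}
$$
At $t=T$, it is the sum of the blocks on two adjacent anti-diagonals of $\mathrm e^{\mathbf HT}$.

A family of projections connects the direct projection with (9). For $1\le r\le2N+1$, put
$$
h=\Big\lfloor\frac{2N+2}{r+1}\Big\rfloor,\qquad L_r=rh,\qquad j_\nu=\Big\lfloor h\Big(\nu-\frac{r+1}2\Big)\Big\rfloor\quad(\nu=1,\dots,r).
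$$
The intervals $(2j_\nu-h,\,2j_\nu+h]$ are disjoint, and their union is $(-L_r-\epsilon,\,L_r-\epsilon]$ with $\epsilon\in\{0,1\}$. For an integer $s$ with $|s|<L_r$, let $j(s)$ be the $j_\nu$ whose interval contains $s$, and put $k(s)=j(s)-s$. Then $|j(s)+k(s)|\le h$. Both indices lie in $[-N,N]$, because
$$
2\max(|j|,|k|)=|j+k|+|j-k|\le h+L_r-1\le2N+1.
$$
Define
$$
\boldsymbol\Phi^{[r]}(t)=\sum_{|s|<L_r}\mathbf U_{j(s),k(s)}. \tag{10}
$$
Its weights occupy at most $r$ rows, so its rank is at most $r$. For $r=1$, it is the direct projection, with $L_r=N+1$. For $r=2N+1$, it is (9), with $L_r=2N+1$.

**Theorem 6 (Error bound).** *The projection (10) has order $L_r$. For every system in $\mathcal S$, every $t>0$ and every $0\le\beta<b$,*
$$
\|\boldsymbol\Phi(t)-\boldsymbol\Phi^{[r]}(t)\|\le\mathrm e^{-\beta L_r}\big(\mathrm e^{\kappa t}-\mathrm e^{at}\big),\qquad\kappa=a+\frac{2a}{\mathrm e^{b-\beta}-1}. \tag{11}
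$$
*The subharmonic projection satisfies the same bound with $L_r$ replaced by $2N+1$.*

*Proof.* Each diagonal of the weight matrix has at most one nonzero entry, which equals one. Hence $g(\mathbf p)\in\{0,1\}$.

Let $|\mathbf p|<L_r$, so that $|s_m|<L_r$. Consider the path of $\mathbf p$ from $k=k(s_m)$ to $j=j(s_m)$. If it left $[-N,N]$, we would have
$$
|\mathbf p|\ge2N+2-|j+k|\ge2N+2-h\ge L_r.
$$
Therefore $g(\mathbf p)=1$. Since $\mathbf Y_{\mathbf p}$ scales as $x^{|\mathbf p|}$, this proves the order. By (6), the error is at most
$$
\sum_{|\mathbf p|\ge L_r}\|\mathbf Y_{\mathbf p}\|\le\mathrm e^{-\beta L_r}\,\mathrm e^{at}\sum_{m\ge1}\frac1{m!}\Big(at\sum_{p\ne0}\mathrm e^{-(b-\beta)|p|}\Big)^m,
$$
which is (11). The subharmonic case follows in the same way from (8). ∎

For $b>\ln2$, the choice $\beta=b-\ln2$ bounds the error of (9) by
$$
(2\mathrm e^{-b})^{2N+1}(\mathrm e^{3at}-\mathrm e^{at}).
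$$
This is smaller than the subharmonic bound in (2), and it requires only one exponential. Taking the real part of (9) does not increase its error.

For large systems, one may prefer to apply $\mathrm e^{\mathbf Ht}$ to a few block vectors without forming it. The rate of (10) is the best possible for each rank.

**Theorem 7 (Rank barrier).** *Fix $t>0$ and $r\ge1$. There is $c>0$ such that, for all $N\ge1$, every projection (5) of rank at most $r$ satisfies*
$$
E(\mathcal A)\ge c\,N^{-3}\exp\Big(-\frac{2r}{r+1}\,bN\Big).
$$
*Systems of dimension at most six suffice for this bound. Together with Theorem 6, it gives*
$$
\lim_{N\to\infty}-\frac1N\ln\ \inf_{\operatorname{rank}\boldsymbol\Gamma\le r}E(\mathcal A)=\frac{2r}{r+1}\,b.
$$

One, two and three block vectors thus give the rates $b$, $4b/3$ and $3b/2$. In particular, no system-independent scalar combination of the blocks $\mathbf Q_j=\sum_k\mathbf U_{jk}$ of [2] has a better worst-case exponential rate than the central block.

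## 5. Proofs of the lower bounds

### 5.1. Chain systems

Fix a word $\mathbf p$ with $m$ letters, complex numbers $\boldsymbol\mu=(\mu_0,\dots,\mu_m)$ and amplitudes $\epsilon_l>0$. With unit vectors $\mathbf e_0,\dots,\mathbf e_m$, define
$$
\mathbf K(t)=\operatorname{diag}(\boldsymbol\mu)+\sum_{l=1}^m\epsilon_l\,\mathrm e^{\mathrm ip_l\omega t}\,\mathbf e_l\mathbf e_{l-1}^{\mathrm T},\qquad
\mathbf J=\begin{pmatrix}\operatorname{Re}\mathbf K&-\operatorname{Im}\mathbf K\\ \operatorname{Im}\mathbf K&\operatorname{Re}\mathbf K\end{pmatrix}. \tag{12}
$$
A constant unitary similarity takes $\mathbf J$ to $\mathbf K\oplus\overline{\mathbf K}$. Fundamental matrices and schemes respect constant similarities and direct sums. The error on the real system $\mathbf J$ is therefore at least the error on $\mathbf K$.

With $\epsilon_l=a\mathrm e^{-b|p_l|}$, each coefficient $\mathbf K_p$, $p\ne0$, is a weighted shift of norm at most $a\mathrm e^{-b|p|}$. Moreover, $\|\mathbf J_0\|=\max_l|\mu_l|$. Thus $\mathbf J\in\mathcal A$ if all $|\mu_l|\le a$, and $\mathbf J\in\mathcal S$ if all $\mu_l$ are purely imaginary.

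In the series for $\mathbf K$, only the word $\mathbf p$ contributes to the $(m,0)$ entry. That entry of the fundamental matrix is $\epsilon_1\cdots\epsilon_mF_{\mathbf p}(\boldsymbol\mu)$, where
$$
F_{\mathbf p}(\boldsymbol\mu)=\mathrm e^{\mathrm i\omega s_mt}\int_{\Delta_m}\exp\Big(\sum_{l=0}^m(\mu_l-\mathrm i\omega s_l)\tau_l\Big)\,\mathrm d\tau. \tag{13}
$$

**Lemma 8 (Response of a scheme).** *For a scheme of size $M$ applied to $\mathbf K$, the $(m,0)$ entry of $\hat{\boldsymbol\Phi}(t)$ is $\epsilon_1\cdots\epsilon_m\hat F_{\mathbf p}(\boldsymbol\mu)$, where*
$$
\hat F_{\mathbf p}(\boldsymbol\mu)=\sum_{\nu=1}^q\frac1{2\pi\mathrm i}\oint\frac{\mathrm e^{zt}\,P_{\nu,\mathbf p}(z,\boldsymbol\mu)}{\prod_{l=0}^m\chi_\nu(z,\mu_l)}\,\mathrm dz. \tag{14}
$$
*The contour is any sufficiently large circle. The polynomials $\chi_\nu$ do not depend on $\mathbf p$. The polynomials $P_{\nu,\mathbf p}$ have degree less than $M$ in each $\mu_l$ and degree less than $(m+1)M$ in $z$.*

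*Proof.* Consider one lift. After the tensor factors are exchanged, $\mathbf X$ is block bidiagonal, with diagonal blocks $\mathbf A+\mu_l\mathbf B_0$ and subdiagonal blocks $\epsilon_l\mathbf B_{p_l}$. The $(m,0)$ block of its resolvent is $\epsilon_1\cdots\epsilon_m$ times
$$
\mathbf R_m\mathbf B_{p_m}\mathbf R_{m-1}\cdots\mathbf B_{p_1}\mathbf R_0,\qquad\mathbf R_l=(z\mathbf I-\mathbf A-\mu_l\mathbf B_0)^{-1}. \tag{15}
$$
Put $\chi(z,\mu)=\det(z\mathbf I-\mathbf A-\mu\mathbf B_0)$, which is monic in $z$. By Cramer's rule, the entries of $\chi(z,\mu_l)\mathbf R_l$ are polynomials of total degree at most $M-1$ in $(z,\mu_l)$. Cauchy's formula for the exponential, followed by (4), gives (14). ∎

With the amplitudes chosen above, the error on (12) is consequently at least
$$
a^m\mathrm e^{-b|\mathbf p|}\,\big|F_{\mathbf p}(\boldsymbol\mu)-\hat F_{\mathbf p}(\boldsymbol\mu)\big|. \tag{16}
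$$

**Lemma 9 (Cost of a wrong weight).** *If $\hat F_{\mathbf p}=gF_{\mathbf p}$ for a constant $g$, then*
$$
E(\mathcal A)\ge|1-g|\,\frac{\mathrm e^{-b|\mathbf p|}}{m!}\Big(\frac{a^2t}{a+\omega|\mathbf p|}\Big)^m.
$$

*Proof.* Take $\boldsymbol\mu=(\mu,0,\dots,0)$ and put $x_l=-\mathrm i\omega s_l$. By the Hermite-Genocchi formula [13], the integral in (13) is the divided difference $\varphi(\mu)$ of $x\mapsto\mathrm e^{xt}$ at $\mu,x_1,\dots,x_m$. Newton's interpolation formula gives
$$
\varphi(\mu)\prod_{l=1}^m(\mu-x_l)=\mathrm e^{\mu t}-Q(\mu),\qquad\deg Q<m.
$$
The coefficient of $\mu^m$ on the right is $t^m/m!$. By Cauchy's estimate, the right-hand side has modulus at least $(at)^m/m!$ somewhere on $|\mu|=a$. On this circle, $|\mu-x_l|\le a+\omega|\mathbf p|$. Now apply (16). ∎

For a function of several variables, $\operatorname{Alt}$ denotes the signed sum over all permutations of the indicated variables. The alternating polynomials in $k$ variables, of degree less than $M$ in each, have the basis $\det[\mu_l^{e_j}]$ with $0\le e_1<\dots<e_k<M$. They form a space of dimension $\binom Mk$.

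### 5.2. Proof of Theorem 2: Order barrier

Take $m=M$, $\mathbf p=(1,\dots,1)$ and $\epsilon_l=x$. The error on (12) is at least $x^M|F_{\mathbf p}-\hat F_{\mathbf p}|$, so it suffices to show that these two functions differ somewhere.

Apply $\operatorname{Alt}$ to all $M+1$ variables. The denominators in (14) are symmetric, so $\operatorname{Alt}$ acts only on the numerators. Since $\binom M{M+1}=0$, we obtain $\operatorname{Alt}\hat F_{\mathbf p}=0$.

On the other hand, the symmetry of $\Delta_M$ gives
$$
\operatorname{Alt}F_{\mathbf p}(\boldsymbol\mu)=\mathrm e^{\mathrm iM\omega t}\int_{\Delta_M}\mathrm e^{\sum_l\mu_l\tau_l}\,\det\big[\mathrm e^{-\mathrm ij\omega\tau_l}\big]_{j,l=0}^M\,\mathrm d\tau.
$$
The Vandermonde determinant is nonzero whenever the $\tau_l$ are distinct modulo $T$, which holds almost everywhere on $\Delta_M$. For imaginary $\boldsymbol\mu$, the integral is therefore the Fourier transform of a nonzero finite measure. It cannot vanish identically. ∎

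### 5.3. Proof of Theorem 3: Harmonic lifts

For $1\le m<M$, put
$$
D=\big\lfloor M^{1+(d+2)/m}\big\rfloor+1. \tag{17}
$$
If $q\le M^d$, then
$$
\binom Dm\ge\Big(\frac DM\Big)^m\binom Mm>q(m+1)M\binom Mm. \tag{18}
$$
We will also use this inequality in the next subsection.

There are $\binom Dm$ words with $0<s_1<\dots<s_m\le D$. In a harmonic lift, each $\mathbf R_l$ preserves labels and $\mathbf B_p$ raises them by $p$. The product (15) therefore vanishes unless $f+s_0,\dots,f+s_m$ are all labels for some $f$. These $m+1$ distinct labels determine the word.

Hence at most $q\binom M{m+1}\le qM\binom Mm$ of these words have a nonzero response. By (18), one of them has $\hat F_{\mathbf p}=0$. It satisfies $|\mathbf p|\le D$, so Lemma 9 gives
$$
E(\mathcal A)\ge\frac{\mathrm e^{-bD}}{m!}\Big(\frac{a^2t}{a+\omega D}\Big)^m.
$$
Choose $m=\lceil\sqrt M\rceil$. Then $D=M+O(\sqrt M\ln M)$, and the claim follows. ∎

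### 5.4. Proof of Theorem 4: Arbitrary lifts

A general lift may respond to every word. We replace the count of words by a count of dimensions, and tune the chain into resonance to make it quantitative.

**Lemma 10.** *Consider a scheme of size $M$ with $q$ lifts. Let $m,D,v$ be positive integers such that $t\ge mT/v$ and $\binom Dm>q(m+1)M\binom Mm$. Then some system in $\mathcal S$, of dimension $2m+2$ and with $\|\mathbf J_0\|\le vD\omega$, has error at least*
$$
\Big(\frac{aT}{vD}\Big)^m\mathrm e^{-bvD}. \tag{19}
$$

*Proof.* Set $\mu_0=0$, and let $\operatorname{Alt}$ act on $\mu_1,\dots,\mu_m$. For a subset $S=\{n_1<\dots<n_m\}$ of $\{1,\dots,D\}$, let $\mathbf p(S)$ be the word with partial sums $s_l=vn_l$, and put
$$
\boldsymbol\mu(S)=(0,\mathrm i\omega vn_1,\dots,\mathrm i\omega vn_m).
$$
Define a square matrix of size $\binom Dm$ by
$$
G_{SS'}=\mathrm e^{-\mathrm i\omega vn_mt}\,\big(\operatorname{Alt}F_{\mathbf p(S)}\big)(\boldsymbol\mu(S')).
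$$
Define $\hat{\mathbf G}$ in the same way from $\hat F$.

*The matrix $\hat{\mathbf G}$ is singular.* For each $\nu$, the integral in (14) is a linear map of its numerator. This map does not depend on the word, and it commutes with $\operatorname{Alt}$. The antisymmetrized numerators lie in a space of dimension at most $(m+1)M\binom Mm$. Thus the functions $\operatorname{Alt}\hat F_{\mathbf p(S)}$ span a space of dimension at most $q(m+1)M\binom Mm$. Up to scalar factors, the rows of $\hat{\mathbf G}$ are their values at a fixed set of points. Hence $\operatorname{rank}\hat{\mathbf G}<\binom Dm$.

*The matrix $\mathbf G$ is positive definite.* Put $\Psi_S(\tau)=\det[\mathrm e^{\mathrm i\omega vn_j\tau_l}]_{j,l=1}^m$ and $\Omega=\{\tau\in[0,\infty)^m:\sum_l\tau_l\le t\}$. By (13) and the symmetry of $\Omega$,
$$
G_{SS'}=\int_\Omega\mathrm e^{-\mathrm i\omega v\sum_ln_l\tau_l}\,\Psi_{S'}\,\mathrm d\tau=\frac1{m!}\int_\Omega\overline{\Psi_S}\,\Psi_{S'}\,\mathrm d\tau.
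$$
The domain $\Omega$ contains the cube $[0,T/v]^m$. On this cube, the $\Psi_S$ are orthogonal with squared norm $m!\,(T/v)^m$. The rest of $\Omega$ contributes a positive semidefinite matrix. Therefore $\mathbf G\succeq(T/v)^m\mathbf I$.

*Comparison.* Applying $\mathbf G-\hat{\mathbf G}$ to a unit vector in the kernel of $\hat{\mathbf G}$ gives $\|\mathbf G-\hat{\mathbf G}\|\ge(T/v)^m$. Some entry of this difference thus has modulus at least $(T/v)^m/\binom Dm$. Up to a phase, that entry is a signed sum of $m!$ values of $F_{\mathbf p(S)}-\hat F_{\mathbf p(S)}$. Since $m!\binom Dm\le D^m$, one of these values has modulus at least $(T/(vD))^m$.

The corresponding $\mu_l$ are imaginary with modulus at most $vD\omega$, and $|\mathbf p(S)|\le vD$. Equation (16) gives (19). ∎

*Proof of Theorem 4.* Choose $D$ by (17), so that (18) supplies the dimension condition of Lemma 10.

For (i), take $v=1$ and $m=\min(\lfloor t_M/T\rfloor,\lceil\sqrt M\rceil)$. Then $m/\ln M\to\infty$, so $D=(1+o(1))M$. Also $m\ln D=o(M)$. The expression (19) is therefore $\mathrm e^{-(b+o(1))M}$.

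For (ii), take $m=\lceil\ln M\rceil$ and $v=\lceil mT/t\rceil$. Then $D\le\mathrm e^{d+2}M+1$ and $vD=O(M\ln M)$. Both assertions follow from Lemma 10. ∎

### 5.5. Proof of Theorem 7: Rank barrier

We show that an accurate weight matrix has a substantial entry on many diagonals and is concentrated near the anti-diagonal. These two properties force a large rank.

By Lemma 1, $\hat F_{\mathbf p}=g(\mathbf p)F_{\mathbf p}$. Let $E$ be the worst error over the systems in $\mathcal A$ of dimension at most six. For words with at most two letters and $|\mathbf p|\le2N+2$, the proof of Lemma 9 gives
$$
|1-g(\mathbf p)|\le C_1N^2E\,\mathrm e^{b|\mathbf p|}=\tfrac12\mathrm e^{b(|\mathbf p|-\Lambda)}, \tag{20}
$$
where $C_1$ depends only on $a,\omega,t$, and the equality defines $\Lambda$. The word $(2N+1)$ has weight zero, so $E>0$ and $\Lambda<2N+1$. If $\Lambda<0$, the claimed bound is immediate. Assume $\Lambda\ge0$, and put $h_0=2N+2-\Lambda$.

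*Diagonals.* For the word $(s)$, or the empty word if $s=0$, the weight is the sum of the entries $\Gamma_{jk}$ with $j-k=s$. By (20), each diagonal with $|s|\le\Lambda$ contains an entry of modulus at least $1/(2M)$.

*Concentration.* Suppose $j+k\ge0$, and put $s=j-k$ and $u=N-k\ge\max(0,s)$. Consider the words $(u,s-u)$ and $(u+1,s-u-1)$, with zero letters deleted. Their admissible starting indices in (7) differ only by the index $k$, so their weights differ by exactly $\Gamma_{jk}$. Their values of $|\mathbf p|$ are $2N-j-k$ and $2N+2-j-k$. Reflected words handle $j+k<0$. Hence (20) yields
$$
|\Gamma_{jk}|\le\mathrm e^{b(h_0-|j+k|)}\qquad\text{for all }j,k. \tag{21}
$$

*A vanishing determinant.* Choose $r+1$ diagonals in $[-\Lambda,\Lambda]$, indexed by $\alpha=0,\dots,r$, with equal spacing $w=\lfloor2\lfloor\Lambda\rfloor/r\rfloor$. On each, choose an entry $(j_\alpha,k_\alpha)$ of modulus at least $1/(2M)$. By (21), $\sigma_\alpha=j_\alpha+k_\alpha$ satisfies
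$$
|\sigma_\alpha|\le h_1:=h_0+b^{-1}\ln(2M).
$$
We claim that
$$
w\le2h_1+b^{-1}\ln\big((r+1)!\big). \tag{22}
$$
We may assume $w>2h_1$. The matrix $[\Gamma_{j_\alpha,k_{\alpha'}}]_{\alpha,\alpha'=0}^r$ is singular. Some permutation $\pi\ne\mathrm{id}$ therefore contributes to its determinant at least $1/(r+1)!$ times the modulus of the diagonal product. Let $\mathcal I$ be the set of indices moved by $\pi$. Cancelling the fixed points and using (21) gives
$$
\sum_{\alpha\in\mathcal I}|j_\alpha+k_{\pi(\alpha)}|\le|\mathcal I|\,h_1+b^{-1}\ln\big((r+1)!\big). \tag{23}
$$

To bound the same sum from below, write
$$
j_\alpha+k_{\pi(\alpha)}=\tfrac12(\sigma_\alpha+\sigma_{\pi(\alpha)})+\tfrac w2(\alpha-\pi(\alpha)).
$$
Multiply by the sign of $\alpha-\pi(\alpha)$ and sum over a cycle of length $\ell\ge2$. The cycle spans an interval of length at least $\ell-1$ and crosses it in both directions. The terms containing $w$ therefore sum to at least $(\ell-1)w$.

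Each $\sigma_\alpha$ receives a coefficient of modulus at most one. This coefficient is zero at the smallest and the largest index of the cycle. The cycle thus contributes at least
$$
(\ell-1)w-(\ell-2)h_1=\ell h_1+(\ell-1)(w-2h_1)
$$
to the left-hand side of (23). Summing over the cycles proves (22).

*Conclusion.* Insert $w\ge2\Lambda/r-3$ and the definition of $h_1$ into (22). This gives
$$
\Lambda\le\frac r{r+1}\Big(2N+\frac{\ln N}b\Big)+C_2,
$$
with $C_2$ depending only on $b$ and $r$. Since $E=\mathrm e^{-b\Lambda}/(2C_1N^2)$, the lower bound follows. The matching upper rate follows from (11), because $L_r=2rN/(r+1)+O(1)$ and $\beta<b$ is arbitrary. ∎

## 6. Examples

### 6.1. Scalar example

Consider $\dot y=\gamma\mathrm e^{\mathrm i\omega t}y$, which is a real planar system in complex notation. Its fundamental solution is $\mathrm e^u$, with $u=\gamma(\mathrm e^{\mathrm i\omega t}-1)/(\mathrm i\omega)$. Only the words $(1,\dots,1)$ contribute, and $Y_{\mathbf p}=u^m/m!$. Their paths are monotone, so
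$$
\Phi^{[r]}(t)=\sum_{m=0}^{L_r-1}\frac{u^m}{m!}.
$$
For $N=29$, the same Hill matrix yields the following numbers of correct terms.

| Rank $r$ | 1 (direct) | 2 | 3 | 5 | 59 (anti-diagonal) |
|---|---|---|---|---|---|
| Correct terms $L_r$ | 30 | 40 | 45 | 50 | 59 |

### 6.2. Non-harmonic lifts at a fixed time

Theorem 3 restricts the lifts, whereas Theorem 4(i) allows stiff systems and growing times. Without any of these conditions, the rate barrier is false. The construction combines Taylor time stepping with a sparse summation in the manner of Smolyak [14]. It is not intended for computation.

**Proposition 11.** *Fix $t>0$ and any $\rho>0$. There are constants $C,d$ and, for every $M$, a scheme of size $M$ with at most $M^d$ lifts such that $E(\mathcal A)\le C\mathrm e^{-\rho M}$.*

*Proof.* Systems in $\mathcal A$ extend analytically to the strip of half-width $\delta=b/(2\omega)$, where $\|\mathbf J\|\le a\coth(b/4)$. Divide $[0,t]$ into $\ell$ intervals with left endpoints $t_i$ and common length $\eta\le\frac12\delta\mathrm e^{-\rho}$. Write the transition matrix from $t_i$ to $t_i+\zeta$ as $\sum_j\mathbf P_{i,j}\zeta^j$. Gronwall's and Cauchy's inequalities give
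$$
\|\mathbf P_{i,j}\|\le K\delta^{-j},\qquad K=\mathrm e^{\delta a\coth(b/4)}.
$$
Summing over nonnegative indices, set
$$
\hat{\boldsymbol\Phi}(t)=\sum_{n_1+\dots+n_\ell<M}\eta^{\,n_1+\dots+n_\ell}\,\mathbf P_{\ell,n_\ell}\cdots\mathbf P_{1,n_1}. \tag{24}
$$
The unrestricted sum is $\boldsymbol\Phi(t)$. The omitted terms have total norm at most
$$
K^\ell\mathrm e^{-\rho M}\sum_{n_1,\dots,n_\ell\ge0}2^{-(n_1+\dots+n_\ell)}=(2K)^\ell\mathrm e^{-\rho M}.
$$

It remains to write (24) in the form (4). We have $\mathbf P_{i,0}=\mathbf I$ and
$$
\mathbf P_{i,j}=\sum_{k<j}\frac{\mathbf J^{(j-1-k)}(t_i)}{j\,(j-1-k)!}\,\mathbf P_{i,k}\qquad(j\ge1).
$$
Thus $\mathbf P_{i,n_i}$ is the bottom-left block of $(\mathbf I-\mathbf Z_i)^{-1}$, where $\mathbf Z_i$ is a strictly block lower triangular lift of size $n_i+1$.

Join these matrices by identifying the last index of each with the first index of the next. Every path from the first index to the last passes through all the joints. The product in (24) is therefore the bottom-left block of $(\mathbf I-\mathbf Z)^{-1}$, for a strictly block lower triangular lift $\mathbf Z$ of size $1+\sum_in_i\le M$.

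Solve the Vandermonde system $\sum_{\nu=1}^M\gamma_\nu\nu^k=k!$ for $0\le k<M$. Since $\mathbf Z^M=\mathbf 0$,
$$
(\mathbf I-\mathbf Z)^{-1}=\sum_{\nu=1}^M\gamma_\nu\,\mathrm e^{\nu\mathbf Z}.
$$
Each $\nu\mathbf Z/t$ is a lift. The sum (24) has at most $M^\ell$ terms, so $d=\ell+1$ suffices. ∎

## 7. Conclusion

The subharmonic projection of [2] has the highest order possible for its size among all schemes of Definition 1. With polynomially many exponentials, its exponential rate is also optimal among harmonic lifts at every fixed time, and among all lifts on the stiff class for $\ln M\ll t\ll M$. The anti-diagonal formula (9) reaches the same order and rate with one Hill matrix. If that matrix is projected with fixed rank $r$, exactly the fraction $r/(r+1)$ of the optimal rate is available at a fixed time.

Three questions are left open. For arbitrary lifts on the stiff class at a fixed time, the best error is only located between $\mathrm e^{-CM\ln M}$ and $\mathrm e^{-(b-o(1))M}$. Proposition 11 uses many exponentials, and we do not know whether a single non-harmonic lift can exceed the rate $b$ on $\mathcal A$. Finally, Theorems 2–4 use systems whose dimension grows with $M$. They limit bounds that are uniform in the dimension, such as (2), and do not determine the best scheme for a fixed small dimension.
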